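\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Superlinear mirror descent without the Dennis--Mor\'e condition:\\ optimal rates for bounded interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yan (Hessian informed mirror descent, arXiv:2106.13477) proved that mirror descent converges superlinearly near an interior minimizer if the mirror map satisfies the Dennis--Mor\'e condition. We replace this condition by an entrywise bound $L$ on the difference between the Hessians of the objective and of the mirror map. If this difference is Lipschitz and the objective is strongly convex relative to the entropy, a mirror map corrected from past gradients yields the rate $(3L/\sqrt k)^k$ after an explicit initial stage. The starting point is arbitrary, the minimizer may lie on the boundary, and no constant depends on the dimension. For positive semidefinite quadratic interactions, a parameter-free method has the rate $((1+o(1))L/k)^k$ and reaches accuracy $e^{-\ell}$ with $O(\sqrt L+L^{1/3}\ell^{2/3}+\ell/\log(2+\ell/L))$ gradients. Lower bounds for deterministic methods match this count, and the bases of both rates, up to absolute constants.
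\end{abstract}

\section{Introduction}
Let $\U$ be a nonempty closed convex subset of the simplex $\Sigma_n=\{u\in\mathbb R^n:u\ge0,\ \one^\top u=1\}$, for instance the one cut out by linear constraints $Au=b$. Our subject is the problem
\begin{equation}\label{P}
f^*=\min_{u\in\U}f(u),\qquad f=\Phi+g .
\end{equation}
Here $\Phi$ is a known continuous convex function, from which the mirror map is built. The interaction $g$ is $C^2$ near $\U$ and is accessed through its gradient. The model case is the interacting free energy
\begin{equation}\label{free}
\Phi(u)=h(u):=\sum_{i=1}^n u_i\log u_i,\qquad g(u)=V^\top u+\half u^\top Wu ,
\end{equation}
where $n$ is the number of grid cells and $W$ samples a kernel. When the grid is refined, the entries of $W$ stay bounded if the kernel is bounded, while its spectral norm and its trace typically grow like $n$.

Building on Ying \cite{Ying}, Wang and Yan \cite{WY} studied the iteration
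\begin{equation}\label{MD}
\nabla\Phi(u^{k+1})=\nabla\Phi(u^k)-\eta\,(\nabla f(u^k)+A^\top c^k),
\end{equation}
in which the multiplier $c^k$ enforces the constraints. Their Theorem~6 gives $\|u^{k+1}-u^*\|=o(\|u^k-u^*\|)$ if $f$ is strongly convex with Lipschitz Hessian around the minimizer $u^*$ and the Dennis--Mor\'e condition \cite{DM} holds:
\begin{equation}\label{DM}
\Big\|\Big(\int_0^1\nabla^2\Phi(u^k+ts^k)\,dt-\nabla^2f(u^*)\Big)s^k\Big\|=o(\|s^k\|),\qquad s^k=u^{k+1}-u^k .
\end{equation}
For \eqref{free} this asks that $Ws^k=o(\|s^k\|)$. They point out that \eqref{DM} usually fails, and without it they obtain a linear rate.

We keep the form of the step, with $\eta=1$, but use the mirror map $\Phi_k(u)=\Phi(u)+\half u^\top B_ku$, where $B_0=0$ and $B_k$ is computed from past gradients. Our assumptions, with $L\ge1$ and $M\ge0$, are
\begin{itemize}
\item[(H1)] $f-h$ is convex on $\U$;
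\item[(H2)] $|\partial_{ij}g(u)|\le L$ for all $i,j$ and $u\in\U$;
\item[(H3)] $|\partial_{ij}g(u)-\partial_{ij}g(v)|\le M\|u-v\|_1$ for all $i,j$ and $u,v\in\U$.
\end{itemize}
A problem with a positive definite Lipschitz Hessian on any compact convex set can be put in this form. One maps the set affinely into the relative interior of a simplex, where $\nabla^2h$ is bounded on its image, and multiplies $f$ by a constant. Beyond that case, we allow $\Phi$ to be nonsmooth and $u^*$ to lie on the boundary, without strict complementarity.

Condition (H2) bounds the operator norm of $\nabla^2g$ from $\ell_1$ to $\ell_\infty$, so it is the usual smoothness assumption on the simplex. The standard guarantees under it are linear. Accuracy $\eps$ takes about $L\log(1/\eps)$ steps of mirror descent \cite{LFN}, or $\sqrt L\log(1/\eps)$ accelerated steps when $g$ and $\Phi-h$ are convex \cite{Nes05,Nes13,DG}. In Euclidean geometry an operator norm bound allows nothing better than a linear rate uniformly in $n$ \cite{NY}. Accordingly, the explicit superlinear rates for quasi-Newton methods in \cite{RN,JJM,WFO,KMT} involve $n$, or a Euclidean trace or Frobenius norm of the initial Hessian error, which for \eqref{free} can be of order $nL$. We show that in entropic geometry the operator norm bound is enough.

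Two earlier ideas underlie this. First, conjugate gradient and Broyden methods converge superlinearly for compact perturbations in a fixed Hilbert space \cite{Win,Gri,Kar}. Here the natural Hilbert norm depends on $u^*$. Freezing it at the Gibbs measure of $V$ may lose a factor exponential in $L$ for \eqref{free}, and for general $\Phi$ and $\U$ there is no such comparison. Second, and closest to our work, Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2} used the fact that an entrywise bound is a Frobenius bound in the local norms of the entropy, and learned a model of the matrix while these norms move. They solve matrix games with $\widetilde O(\eps^{-2/3})$ products, with logarithmic factors in the dimension and linearly convergent inner loops. The exponent $1/3$ below corresponds to theirs, and to the one in \cite{Liu} for Hessians of bounded trace. We take as our weight the coordinatewise maximum of the iterates, and prove that its total mass stays bounded. This leads to superlinear rates with no dependence on $n$.

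Throughout, cost means the number of evaluations of $\nabla g$. Subproblems that involve only $\Phi$, $\U$ and stored data are solved exactly. The letter $C$ and the constants in $O(\cdot)$ are absolute, and
\[
\N(\ell)=L^{1/3}\ell^{2/3}+\frac{\ell}{\log(2+\ell/L)} .
\]
The results are arranged as follows.
\begin{itemize}
\item In Section~\ref{sec:gen} we assume only (H1)--(H3). From any starting point we obtain the conclusion of \cite[Theorem~6]{WY}, together with the rate $(3L/\sqrt k)^k$. A quantitative form of \eqref{DM} is proved along the way.
\item In Section~\ref{sec:cvx} we treat convex $g$. In the quadratic case, a method without parameters has the rate $((1+o(1))L/k)^k$ and the cost $O(\sqrt L+\N(\log(1/\eps)))$. With Hessian--vector products, this cost extends to nonquadratic $g$ up to a logarithm in the first term.
\item In Section~\ref{sec:low} we prove matching lower bounds, and in Section~\ref{sec:app} we apply the results to gradient flows.
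\end{itemize}
Section~\ref{sec:end} closes the paper.

\section{Convergence for bounded interactions}\label{sec:gen}
We begin with notation. For a weight $p\ge0$ put $\|x\|_p^2=\sum_ip_ix_i^2$ and $\|x\|_{1/p}^2=\sum_ix_i^2/p_i$. We use $0/0=0$ throughout, and the subscripts $1,2,\infty$ keep their usual meaning. Let $u\vee v$ be the coordinatewise maximum. For $u,v\in\Sigma_n$ let
\[
D(u,v)=\sum_i\big(u_i\log(u_i/v_i)-u_i+v_i\big),\qquad d_H(u,v)=\|\sqrt u-\sqrt v\|_2 .
\]
If $p\ge u\vee v$, then
\begin{gather}
D(u,v)\ge\max\big\{\half\|u-v\|_1^2,\ \half\|u-v\|_{1/p}^2,\ d_H(u,v)^2\big\},\label{Dlow}\\
\max\big\{\|u-v\|_1,\ \|u-v\|_{1/p}\big\}\le2d_H(u,v).\label{Hup}
\end{gather}
The bounds in \eqref{Dlow} come from Pinsker's inequality, Taylor's formula and $\log x\le x-1$, respectively. For \eqref{Hup}, factor $u_i-v_i$ as a difference of squares.

We often linearize in the following way. If $F_1$ is convex, $F_2$ is differentiable and $v$ minimizes $F_1+F_2$ on a convex set, then $v$ minimizes $F_1(u)+\nabla F_2(v)^\top u$ there. The converse holds when $F_1+F_2$ is convex. We also need the usual three-point inequality, in a form valid on the boundary.

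\begin{lemma}\label{lem:three}
Let $T\subset\Sigma_n$ be convex and let $F-h$ be finite and convex on $T$. If $v$ minimizes $F$ on $T$, then $F(u)\ge F(v)+D(u,v)$ for all $u\in T$.
\end{lemma}
\begin{proof}
For $v_t=v+t(u-v)$ and $0<t\le1$,
\[
0\le\frac{F(v_t)-F(v)}t\le F(u)-F(v)-h(u)+h(v)+\frac{h(v_t)-h(v)}t .
\]
As $t\downarrow0$, the last quotient tends to $h(u)-h(v)-D(u,v)\in[-\infty,\infty)$.
\end{proof}

In particular, under (H1) the minimizer $u^*$ of \eqref{P} is unique, and
\begin{equation}\label{growth}
f(u)-f^*\ge D(u,u^*)\ge\half\|u-u^*\|_1^2\qquad(u\in\U).
\end{equation}

\subsection{Global convergence}
The first stage repeats the composite gradient step of \cite{Nes13} in the $\ell_1$ norm:
\begin{equation}\label{warm}
u^+\in\argmin_{w\in\U}\ \Phi(w)+\nabla g(u)^\top w+\tfrac L2\|w-u\|_1^2 .
\end{equation}

\begin{proposition}\label{prop:warm}
Under (H1) and (H2), $f(u^+)-f^*\le L\|u-u^*\|_1^2\le4L$ and $f(u^+)-f^*\le(1-\frac1{8L})(f(u)-f^*)$.
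\end{proposition}
\begin{proof}
By (H2), $g(w)$ differs from its linearization at $u$ by at most $\frac L2\|w-u\|_1^2$. Hence $f(u^+)\le f(w)+L\|w-u\|_1^2$ for all $w\in\U$. Take $w=u^*$ for the first claim. For the second, take $w=u+(u^*-u)/(4L)$ and use convexity and \eqref{growth}.
\end{proof}

Thus $O(L\log(2L+M))$ steps from any point of $\U$ give a point $u^0$ with
\begin{equation}\label{R0}
f(u^0)-f^*\le R_0^2,\qquad R_0:=\frac1{1600L(L+M)} .
\end{equation}

\subsection{Superlinear convergence}
The second stage starts from this $u^0$, with $B_0=0$ and $p^0=u^0$. Define
\begin{equation}\label{model}
Q_k(u)=\Phi(u)+\nabla g(u^k)^\top(u-u^k)+\half(u-u^k)^\top B_k(u-u^k).
\end{equation}
For smooth $\Phi$, stationarity of $Q_k$ under the linear constraints is exactly \eqref{MD} with $\eta=1$ and mirror map $\Phi_k$. Iteration $k$ uses one new gradient and has three steps.
\begin{enumerate}
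\item Find a stationary point $v=u^k+s$ of $Q_k$ on the compact convex set $T_k=\{u\in\U:d_H(u,u^k)\le R_k\}$. This means that $v$ minimizes $\Phi(u)+(\nabla g(u^k)+B_ks)^\top u$ on $T_k$. Any local minimizer of $Q_k$ on $T_k$ will do.
\item Set
\[
r=\nabla g(v)-\nabla g(u^k)-B_ks,\qquad p=p^{k+1}=p^k\vee v,\qquad R^2=\|r\|_p^2+\tfrac18\|r\|_\infty^4 .
\]
If $R=0$, return $v$. Otherwise let $(u^{k+1},R_{k+1})$ be $(v,R)$ if $R<R_k$, and $(u^k,R_k)$ if not.
\item With $\sigma_i=s_i/p_i$, form $\widetilde B=B_k+r\sigma^\top/(\sigma^\top s)$. Obtain $B_{k+1}$ by clipping each entry of $\half(\widetilde B+\widetilde B^\top)$ to $[-L,L]$.
\end{enumerate}
Step 3 is well defined, because $s=0$ implies $R=0$. It is a weighted Broyden update, and we analyze it by the bounded deterioration argument of \cite{BDM}, in a norm that changes with $k$. Put
\[
G_k=\int_0^1\nabla^2g(u^k+ts)\,dt,\qquad \rho_k=\frac{\|r\|_p}{\|s\|_{1/p}}=\frac{\|(G_k-B_k)s\|_p}{\|s\|_{1/p}} .
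\]
Since $G_k-B_k$ is the average of $\nabla^2(f-\Phi_k)$ along the step, $\rho_k$ is the Dennis--Mor\'e quotient of $\Phi_k$ in the weighted norms.

\begin{theorem}[Superlinear convergence without the Dennis--Mor\'e condition]\label{thm:gen}
Assume (H1)--(H3), and run the first stage from any point of $\U$ so that \eqref{R0} holds. If the second stage stops, it returns $u^*$. Its iterates satisfy $\sum_k\rho_k^2\le2L^2$ and
\[
\half\|u^k-u^*\|_1^2\le f(u^k)-f^*\le R_k^2,\qquad R_k\le R_0\Big(\frac{3L}{\sqrt k}\Big)^k\qquad(k\ge1).
\]
If it does not stop, then also $\|u^{k+1}-u^*\|=o(\|u^k-u^*\|)$.
\end{theorem}
\begin{proof}
\emph{The error bound.} Suppose $f(u^k)-f^*\le R_k^2$. Then $u^*\in T_k$ by \eqref{growth} and \eqref{Dlow}. As $\nabla g(u^k)+B_ks=\nabla g(v)-r$, the point $v$ minimizes the convex function $f(u)-r^\top u$ on $T_k$. With $e=f(v)-f^*$, Lemma~\ref{lem:three} gives
\begin{equation}\label{cert}
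e\le r^\top(v-u^*)-D(u^*,v).
\end{equation}
By \eqref{Dlow} and Young's inequality, the right side is at most $\half\|r\|_{v\vee u^*}^2$. Now $v\vee u^*\le p+(u^*-v)_+$, and $\|(u^*-v)_+\|_1=\half\|v-u^*\|_1\le\half\sqrt{2e}$. Therefore
\[
e\le\half\|r\|_p^2+\tfrac14\|r\|_\infty^2\sqrt{2e}\le\half\|r\|_p^2+\tfrac1{16}\|r\|_\infty^4+\half e ,
\]
that is, $e\le R^2$. By induction $f(u^k)-f^*\le R_k^2$ for all $k$, and $R=0$ forces $v=u^*$.

Since $p\ge u^k\vee v$, \eqref{Hup} bounds both $\|s\|_1$ and $\|s\|_{1/p}$ by $2R_k$. Also $\|r\|_\infty\le2L\|s\|_1\le4LR_k$. Consequently
\begin{equation}\label{theta}
R_{k+1}\le R\le\theta_kR_k,\qquad \theta_k^2:=4\rho_k^2+32L^4R_k^2 .
\end{equation}

\emph{The matrix error.} Write $\|E\|_{F,p}^2=\sum_{i,j}p_ip_jE_{ij}^2$. With $P=\operatorname{diag}(p)$ and $\hat s=P^{1/2}\sigma$, we have $s=P^{1/2}\hat s$ and
\[
P^{1/2}(\widetilde B-G_k)P^{1/2}=P^{1/2}(B_k-G_k)P^{1/2}\Big(I-\frac{\hat s\hat s^\top}{\|\hat s\|_2^2}\Big).
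\]
Thus $\|\widetilde B-G_k\|_{F,p}^2=\|B_k-G_k\|_{F,p}^2-\rho_k^2$. Symmetrizing and clipping do not increase the distance to $G_k$, since $G_k$ is symmetric with entries in $[-L,L]$.

Let $G_*=\nabla^2g(u^*)$, $S_k=\|p^k\|_1$ and $\Psi_k=\|B_k-G_*\|_{F,p^k}^2$. From $\|u^k+ts-u^*\|_1\le2(1+t)R_k$ and (H3), the entries of $G_k-G_*$ are at most $3MR_k$ in modulus. So for $B\in\{B_k,B_{k+1}\}$, replacing $G_k$ by $G_*$ changes $\|B-G_k\|_{F,p}^2$ by at most $12LMR_kS_{k+1}^2$. Raising the weight from $p^k$ to $p^{k+1}$ adds at most $4L^2(S_{k+1}^2-S_k^2)$ to $\Psi_k$. Altogether,
\begin{equation}\label{pot}
\Psi_{k+1}\le\Psi_k-\rho_k^2+4L^2(S_{k+1}^2-S_k^2)+24LMR_kS_{k+1}^2 .
\end{equation}
Moreover $\Psi_0\le L^2$, $S_0=1$, and $S_{k+1}-S_k\le\|s_+\|_1=\half\|s\|_1\le R_k$.

\emph{The mass of the weight.} We show by induction on $K$ that
\begin{equation}\label{boot}
\sum_{k<K}R_k\le40L^2R_0=\frac{L}{40(L+M)} .
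\end{equation}
This is clear for $K=0$. If it holds for $K$, then $S_K\le41/40$, and summing \eqref{pot} gives
\[
\sum_{k<K}\rho_k^2\le L^2\Big(1+4(S_K^2-1)+\tfrac{24}{40}S_K^2\Big)\le2L^2 .
\]
Hence $\sum_{k<K}\theta_k^2\le8L^2+32L^4R_0/40\le9L^2$. By \eqref{theta} and the arithmetic--geometric mean inequality, $R_k\le R_0(3L/\sqrt k)^k$ for $1\le k\le K$. In this range $R_k\le R_0$ always, and $R_k\le2^{-k}R_0$ if $k>36L^2$. So $\sum_{k\le K}R_k\le(36L^2+2)R_0$, which gives \eqref{boot} for $K+1$. The bounds on $R_k$ and $\sum\rho_k^2$ are proved.

\emph{Successive errors.} Suppose the method does not stop. Since $\theta_k\to0$, we have $u^{k+1}=v$ for large $k$. The weights increase to a limit $q$, which dominates $u^*$ and all the iterates, and $p\ge q/2$ for large $k$. Then
\[
\|r\|_q^2\le\|r\|_p^2+\|r\|_\infty^2\|q-p\|_1\le\big(2\rho_k^2+4L^2\|q\|_1\|q-p\|_1\big)\|s\|_{1/q}^2=o(\|s\|_{1/q}^2).
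\]
By \eqref{cert}, \eqref{growth} and \eqref{Dlow}, $\|v-u^*\|_{1/q}^2\le r^\top(v-u^*)$. It follows that
\[
\|v-u^*\|_{1/q}\le\|r\|_q=o\big(\|v-u^*\|_{1/q}+\|u^k-u^*\|_{1/q}\big).
\]
This gives the last claim, as all norms are equivalent on the vectors supported where $q>0$.
\end{proof}

\section{Convergence for convex interactions}\label{sec:cvx}
In this section we strengthen (H1) to
\begin{itemize}
\item[(H1$'$)] $\Phi-h$ is convex and $\nabla^2g\succeq0$ on $\U$.
\end{itemize}
Until Section~\ref{sec:nonq}, $g$ is quadratic with Hessian $W$, so (H2) reads $W_{ii}\le L$. No separate first stage, trust region or knowledge of $L$ is then needed. From any $u^0\in\U$ and $B_0=0$, we take full mirror steps with the symmetric rank-one update:
\begin{equation}\label{SR}
\begin{gathered}
u^{k+1}=\argmin_{\U}Q_k,\qquad s=u^{k+1}-u^k,\qquad r=\nabla g(u^{k+1})-\nabla g(u^k)-B_ks,\\
\gamma_{k+1}=\sqrt{r^\top s},\qquad B_{k+1}=B_k+rr^\top/\gamma_{k+1}^2 .
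\end{gathered}
\end{equation}
The method stops if $\gamma_{k+1}=0$. Regularized versions of this update were analyzed in Euclidean geometry in \cite{WFO}. Here $B_k$ approaches $W$ from below.

For the analysis write $W=X^\top X$, and let $P_k$ be the orthogonal projector onto the span of the vectors $X(u^j-u^0)$, $j\le k$. Then $B_k=X^\top P_kX$. Indeed, if this holds for $k$, then $r=X^\top(I-P_k)Xs$ and $\gamma_{k+1}=\|(I-P_k)Xs\|_2$, while $(I-P_k)Xs=(I-P_k)X(u^{k+1}-u^0)$. So the update adds exactly the new direction. Consequently, for $k\ge1$,
\[
X(u^k-u^0)=w_k+\gamma_kq_k,\qquad w_k=P_{k-1}X(u^k-u^0),
\]
with orthonormal $q_1,q_2,\dots$. Put $z_k=X^\top q_k$. The columns of $X$ have norm at most $\sqrt L$, so for every weight $p$
\begin{equation}\label{bessel}
\gamma_k=z_k^\top(u^k-u^{k-1})\le\sqrt L\,\|u^k-u^{k-1}\|_1\le2\sqrt L,\qquad \sum_k\|z_k\|_p^2\le L\|p\|_1 .
\end{equation}
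The last bound is Bessel's inequality, applied to each column.

Let $\phi(u)=\Phi(u)+g(u^0)+\nabla g(u^0)^\top(u-u^0)$, so that $f(u)=\phi(u)+\half\|X(u-u^0)\|_2^2$. Because $B_{k-1}$ and $W$ agree on $u^{k-1}-u^0$, the function
\[
f_k(u)=\phi(u)+\half\|P_{k-1}X(u-u^0)\|_2^2
\]
differs from $Q_{k-1}$ by a constant, and $u^k$ is its minimizer. Since $f_1\le f_2\le\dots\le f$, the gaps $\delta_k=f^*-f_k(u^k)$ are nonnegative and nonincreasing, and
\begin{equation}\label{gap}
\half\|u^k-u^*\|_1^2\le f(u^k)-f^*=\half\gamma_k^2-\delta_k\le\half\gamma_k^2 .
\end{equation}
If $\gamma_k=0$, then $u^k=u^*$, and we set $u^j=u^*$, $\gamma_j=\delta_j=0$ and $z_j=0$ for $j\ge k$.

\subsection{Global convergence}
Part (b) of the next lemma adapts the classical orthogonality argument for methods that minimize over the span of past gradients \cite{NY}.

\begin{lemma}\label{lem:basic}
For $k\ge1$ and $p\ge u^k\vee u^{k+1}$:
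\begin{itemize}
\item[(a)] $D(u^{k+1},u^k)\le\delta_k-\delta_{k+1}$ and $D(u^*,u^k)\le\delta_k$;
\item[(b)] $\sum_{j\ge k}\delta_j^2/\gamma_j^2\le2\delta_k$;
\item[(c)] $\gamma_{k+1}^2\le2\|z_{k+1}\|_p^2(\delta_k-\delta_{k+1})$ and $\gamma_{k+1}^2\le2L\delta_k$;
\item[(d)] $\gamma_{k+1}\le\|z_k\|_p\|z_{k+1}\|_p\,\gamma_k$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\gamma_k>0$. Part (a) is Lemma~\ref{lem:three} for $f_k$, combined with $f_k\le f_{k+1}\le f$. Part (c) follows from (a), \eqref{bessel}, \eqref{Dlow} and the Cauchy--Schwarz inequality.

For (b), let $w^*=X(u^*-u^0)$. The point $u^*$ minimizes $\phi(u)+\langle w^*,X(u-u^0)\rangle$, so
\[
\phi(u^j)+\langle w^*,w_j\rangle+\gamma_j\langle w^*,q_j\rangle\ge f^*+\half\|w^*\|_2^2 .
\]
Using $\langle w^*,w_j\rangle\le\half\|w^*\|_2^2+\half\|w_j\|_2^2$, we get $\gamma_j\langle w^*,q_j\rangle\ge\delta_j$. On the other hand,
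\[
\sum_{j\ge k}\langle w^*,q_j\rangle^2\le\|(I-P_{k-1})w^*\|_2^2=2(f^*-f_k(u^*))\le2\delta_k .
\]

For (d), let $s=u^{k+1}-u^k$ and $b=-z_k^\top s$. We have $f_{k+1}(u)=f_k(u)+\half(z_k^\top(u-u^0))^2$ and $z_k^\top(u^{k+1}-u^0)=\gamma_k-b$. Thus $u^{k+1}$ minimizes $f_k(u)+(\gamma_k-b)z_k^\top u$, while $u^k$ minimizes $f_k$. Adding the two instances of Lemma~\ref{lem:three} yields
\[
\|s\|_{1/p}^2\le(\gamma_k-b)b\le\gamma_kb\le\gamma_k\|z_k\|_p\|s\|_{1/p}.
\]
Combine this with $\gamma_{k+1}\le\|z_{k+1}\|_p\|s\|_{1/p}$.
\end{proof}

We next bound the time that the gap needs to halve.

\begin{lemma}\label{lem:halve}
Suppose $a\ge1$, $m\ge0$ and $\Delta/2<\delta_{a+m}\le\delta_a\le\Delta$. For every $p\ge u^a\vee\dots\vee u^{a+m}$,
\begin{equation}\label{cube}
m^3\le8\sum_{j=a+1}^{a+m}\|z_j\|_p^2 .
\end{equation}
Moreover,
\begin{equation}\label{count}
m+1\le\min\big\{32L/\Delta,\ 4L^{1/3}+3L^{2/5}\Delta^{1/5}\big\}.
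\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic}(b) gives $\sum_{j=a}^{a+m}\gamma_j^{-2}\le8/\Delta$. As $\gamma_j^2\le4L$, this implies $m+1\le32L/\Delta$. The remaining sums run over $a<j\le a+m$. By Lemma~\ref{lem:basic}(c) and Cauchy--Schwarz, $(\sum\gamma_j)^2\le\Delta\sum\|z_j\|_p^2$. H\"older's inequality $m^3\le(\sum\gamma_j)^2\sum\gamma_j^{-2}$ now gives \eqref{cube}.

For the smallest admissible $p$, Lemma~\ref{lem:basic}(a) and Pinsker's inequality give
\[
\|p\|_1\le1+\half\sum\|u^j-u^{j-1}\|_1\le1+\half\sqrt{m\Delta}.
\]
By \eqref{cube} and \eqref{bessel}, $m^3\le8L+4L\sqrt{m\Delta}$. So $m^3\le16L$ or $m^{5/2}\le8L\sqrt\Delta$, and the second bound in \eqref{count} follows.
\end{proof}

\begin{proposition}\label{prop:glob}
There is $K\le C\sqrt L$ with $\delta_K\le1/(300L)$.
\end{proposition}
\begin{proof}
Sum \eqref{count} over $\Delta=2^t/(300L)$, $t\ge1$. By the first bound, the levels $\Delta\ge\sqrt L$ contribute at most $64\sqrt L$ indices. By the second, the others contribute $O(L^{1/3}\log(2L)+L^{2/5}L^{1/10})=O(\sqrt L)$.
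\end{proof}

\subsection{Local convergence}
From this index on, one weight of mass at most $2$ dominates all the iterates.

\begin{proposition}\label{prop:loc}
Suppose $K\ge1$ and $\delta_K\le1/(300L)$, and put $S=1+17L^{1/3}\sqrt{\delta_K}\le2$. Then $\sum_{k\ge K}\gamma_{k+1}/\gamma_k\le SL$, and
\begin{equation}\label{super}
\gamma_{K+1+m}\le\sqrt{2L\delta_K}\,(SL/m)^m\qquad(m\ge1).
\end{equation}
Also, for $\ell\ge1$, we have $\gamma_k\le e^{-\ell}\sqrt{2L\delta_K}$ whenever $k\ge K+C\N(\ell)$.
\end{proposition}
\begin{proof}
For $t\ge0$ let $I_t=\{k\ge K:2^{-t-1}\delta_K<\delta_k\le2^{-t}\delta_K\}$. By \eqref{count}, $|I_t|\le7L^{1/3}$. Let $p=\sup_{k\ge K}u^k$. Lemma~\ref{lem:basic}(a) gives
\[
\|p\|_1\le1+\half\sum_{k\ge K}\|u^k-u^*\|_1\le1+\tfrac72L^{1/3}\sum_{t\ge0}\sqrt{2^{1-t}\delta_K}\le S .
\]
By Lemma~\ref{lem:basic}(d) and \eqref{bessel}, $\sum_{k\ge K}\gamma_{k+1}/\gamma_k\le\sum_k\|z_k\|_p^2\le SL$. The arithmetic--geometric mean inequality and $\gamma_{K+1}^2\le2L\delta_K$ give \eqref{super}.

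For the last claim, suppose first that $\ell\le L$, and let $T=\lceil3\ell\rceil$. Summing \eqref{cube} over the nonempty $I_t$ gives $\sum(|I_t|-1)^3\le16L$. By H\"older's inequality,
\[
\sum_{t<T}|I_t|\le T+(16L)^{1/3}T^{2/3}=O(L^{1/3}\ell^{2/3}).
\]
All later indices have $\delta_k\le2^{-T}\delta_K\le e^{-2\ell}\delta_K$, and Lemma~\ref{lem:basic}(c) applies. Suppose next that $x=\ell/L>1$, and let $m\ge6\ell/\log(2+x)$. Then $m/(2L)\ge3x/\log(2+x)\ge\sqrt{2+x}$. Hence $(2L/m)^m\le e^{-\ell}$, and \eqref{super} applies.
\end{proof}

\begin{theorem}[Global superlinear convergence of \eqref{SR}]\label{thm:quad}
Let $g$ be quadratic, assume (H1$'$) and (H2), and let $u^0\in\U$ be arbitrary. For $0<\eps\le1/e$,
\[
f(u^k)-f^*\le\eps\qquad\text{whenever}\qquad k\ge C\big(\sqrt L+\N(\log(1/\eps))\big).
\]
There is $K'\le C\sqrt L$ such that $\|u^{K'+m}-u^*\|_1\le(2L/m)^m$ for all $m\ge1$. For fixed $L$,
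\[
\|u^k-u^*\|_1\le\big((1+o(1))L/k\big)^k\qquad(k\to\infty),
\]
uniformly in $n$, $\U$, $\Phi$, $g$ and $u^0$.
\end{theorem}
\begin{proof}
The first two claims follow from Propositions~\ref{prop:glob} and~\ref{prop:loc} and \eqref{gap}, since $2L\delta_K\le1$. For the third, use \eqref{super} with $K=\lceil\sqrt k\rceil$ and $m=k-K-1$. The two propositions show that $\delta_K\le\half\gamma_K^2\to0$ uniformly, so $S\to1$. Since $K\log k=o(k)$, we have $(SL/m)^m=((1+o(1))L/k)^k$.
\end{proof}

\begin{remark}
The matrix $B_k$ is stored as $z_1,\dots,z_k$, where $z_{k+1}=r/\gamma_{k+1}$, and $X$ is never computed. For \eqref{free} on $\Sigma_n$, the new iterate is proportional to $\exp(-\nabla g(u^0)-\sum_{j\le k}\omega_jz_j)$. Finding it is a smooth strongly convex problem in the $k$ numbers $\omega_j$, which enter in the same way as the multiplier in \eqref{MD}.
\end{remark}

\subsection{Nonquadratic interactions}\label{sec:nonq}
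For general convex $g$ we use \eqref{SR} inside a proximal Newton iteration. Note that $\N$ is increasing and $\N(\ell)/\ell$ is decreasing. Also $\N(2\ell)\ge\frac43\N(\ell)$, because $2+2x\le(2+x)^{3/2}$ for $x\ge0$.

\begin{theorem}[Complexity for convex $g$]\label{thm:nonq}
Assume (H1$'$), (H2) and (H3), with $L$ and $M$ known. For $0<\eps\le1/e$, a point with $f-f^*\le\eps$ can be found from any start with
\[
O\big(\sqrt L\log(2L+M)+\N(\log(1/\eps))\big)
\]
gradients and Hessian--vector products of $g$.
\end{theorem}
\begin{proof}
We may assume $M\ge1$. Put $R_0=1/(50L^2M)$ and $R_{t+1}=MR_t^2$.

The first stage is Nesterov's accelerated scheme \cite{Nes05,Nes13}. Let $\phi_y(u)=\Phi(u)+g(y)+\nabla g(y)^\top(u-y)\le f(u)$ and $\theta=1/(2\sqrt L)$. Start with $\psi_0=\phi_{u^0}$, write $\zeta^j=\argmin_\U\psi_j$, and let $\xi^0=\zeta^0$. Iterate
\[
y=(1-\theta)\xi^j+\theta\zeta^j,\qquad\psi_{j+1}=(1-\theta)\psi_j+\theta\phi_y,\qquad\xi^{j+1}=(1-\theta)\xi^j+\theta\zeta^{j+1}.
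\]
With $d=\|\zeta^{j+1}-\zeta^j\|_1$, (H2) and Lemma~\ref{lem:three} give
\begin{align*}
f(\xi^{j+1})&\le(1-\theta)f(\xi^j)+\theta\phi_y(\zeta^{j+1})+d^2/8,\\
\min\psi_{j+1}&\ge(1-\theta)(\min\psi_j+d^2/2)+\theta\phi_y(\zeta^{j+1}).
\end{align*}
So the gap $f(\xi^j)-\min\psi_j\ge f(\xi^j)-f^*$ contracts by $1-\theta$, starting from at most $2L$. After $O(\sqrt L\log(2L+M))$ steps we have a point $v^0$ with $\|v^0-u^*\|_1\le R_0$.

Given $v^t$ with $\|v^t-u^*\|_1\le R_t$, let $g_t$ be the second order Taylor polynomial of $g$ at $v^t$. Let $W$ be its Hessian, and let $\bar v$ minimize $\Phi+g_t$ on $\U$. Two applications of Lemma~\ref{lem:three} and the convexity of $g_t$ give
\[
\|\bar v-u^*\|_1^2\le(\nabla g(u^*)-\nabla g_t(\bar v))^\top(\bar v-u^*)\le(\nabla g(u^*)-\nabla g_t(u^*))^\top(\bar v-u^*).
\]
By (H3), $\|\bar v-u^*\|_1\le R_{t+1}/2$. Run \eqref{SR} on $\Phi+g_t$ from $v^t$ until $\gamma_k\le R_{t+1}/2$, and call the result $v^{t+1}$. Then $\|v^{t+1}-u^*\|_1\le R_{t+1}$ by \eqref{gap}.

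To bound the length of this run, let $x=\bar v-v^t$, so that $\|x\|_1\le2R_t$. Since $\bar v$ minimizes $\phi_{v^t}(u)+x^\top Wu$, Lemma~\ref{lem:three} and Young's inequality give $\min\phi_{v^t}\ge\phi_{v^t}(\bar v)-\half\|Wx\|_\infty^2$. The first gap of the run is thus
\[
\delta_1\le\half x^\top Wx+\half\|Wx\|_\infty^2\le4L^2R_t^2\le1/(300L).
\]
Set $\ell_t=-2\log(MR_t)=2^{t+1}\log(50L^2)$. Then $e^{-\ell_t}\sqrt{2L\delta_1}\le3L^{3/2}M^2R_t^3\le R_{t+1}/2$. By Proposition~\ref{prop:loc} with $K=1$, the run takes $O(\N(\ell_t))$ products.

Stop as soon as $LR_t^2\le\eps$, and apply \eqref{warm} once. By Proposition~\ref{prop:warm} the result has $f-f^*\le\eps$. Every run performed has $\ell_t\le\log(L/\eps)$, and the bounds $\N(\ell_t)$ grow geometrically. Their sum is $O(\N(\log(L/\eps)))=O(\sqrt L+\N(\log(1/\eps)))$.
\end{proof}

\section{Optimality of the rates}\label{sec:low}
Consider any deterministic method that knows $n$, $\U$, $\Phi$ and $L$. It receives $g$ and $\nabla g$ at $k\ge1$ adaptively chosen points $v_1,\dots,v_k\in\mathbb R^n$ and outputs $v_m\in\U$, where $m=k+1$. All our examples are quadratic. They therefore satisfy (H3) with $M=0$, and once $\nabla g(0)$ is known, a Hessian--vector product is equivalent to a gradient.

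We use resisting oracles and chain quadratics, as in \cite{NY}; see \cite{KS} for lower bounds on simplex-based games. A hidden rotation would destroy (H2), so we use the following fact instead.
\begin{itemize}
\item[(V)] Given an index set $E$ and $N$ vectors, there is $\alpha\in[-1,1]^n$, supported on $E$ and orthogonal to these vectors, with $|\alpha_i|=1$ for all but at most $N$ indices $i\in E$.
\end{itemize}
Any vertex of the polytope defined by the box, support and orthogonality constraints has this property. In each construction, $\alpha_j$ is chosen after $v_j$ is seen, and the answer to $v_j$ does not depend on $\alpha_{j+1},\dots,\alpha_m$. All answers are thus consistent with the final function.

\begin{theorem}[Lower bound for bounded interactions]\label{thm:low1}
Let $k+1\ge L^2$. For every method and all sufficiently large $n$, there is a problem satisfying (H1)--(H3) on which
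\[
\|v_m-u^*\|_1\ge\frac15\Big(\frac{L}{16\sqrt{k+1}}\Big)^k .
\]
\end{theorem}
\begin{proof}
Let $\U=\{u\in\Sigma_n:u\ge\one/(2n)\}$, $\Phi(u)=2n\|u\|_2^2$ and $v_0=\one$. For $S\subset\{1,\dots,m\}$ let $\chi_S$ be the entrywise product of the $\alpha_j$ with $j\in S$, and let $\chi_\emptyset=\one$. By (V) with $E=\{1,\dots,n\}$, choose $\alpha_j$ orthogonal to the entrywise products $\chi_Sv_l$ for all $S\subset\{1,\dots,j-1\}$ and $0\le l\le j$. Then
\begin{equation}\label{hide}
\chi_S^\top v_l=0\qquad\text{if }S\ne\emptyset\text{ and }\max S\ge l .
\end{equation}
Let $Y$ have the columns $\chi_S$, $S\neq\emptyset$. Outside at most $m(m+1)2^m$ coordinates, all $\alpha_j$ are $\pm1$, and so $\chi_S\chi_T=\chi_{S\triangle T}$ there. By \eqref{hide} with $l=0$, we have $Y^\top\one=0$ and $G:=Y^\top Y/n\to I$ as $n\to\infty$.

To keep the entries bounded we use a Riesz product:
\[
Z_{ab}=\operatorname{Im}\prod_{j=1}^{m-1}\Big(1+\frac{\mathrm i}{\sqrt m}\,\alpha_{j,a}\,\alpha_{j+1,b}\Big),\qquad W=\frac L4(Z+Z^\top),\qquad g(u)=-\half u^\top Wu-\alpha_1^\top u .
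\]
Since $|Z_{ab}|\le(1+1/m)^{m/2}<2$, (H2) holds. Expanding the product gives
\[
Z=\sum_{S\subset\{1,\dots,m-1\},\ |S|\text{ odd}}(-1)^{(|S|-1)/2}m^{-|S|/2}\chi_S\chi_{S+1}^\top ,
\]
where $S+1$ is the shifted set. By \eqref{hide}, $g(v_l)$ and $\nabla g(v_l)$ involve only $\alpha_1,\dots,\alpha_l$.

The expansion also shows that $W=Y\Gamma Y^\top$, where $\Gamma$ is independent of $n$ and is the sum of a weighted shift and its transpose. Thus $\|\Gamma\|_2\le L/(2\sqrt m)\le\half$, and $\|W\|_2\le2n$ for large $n$. As $\nabla^2\Phi=4nI$ and $\nabla^2h\preceq2nI$ on $\U$, (H1) holds.

Let $c=(4I-\Gamma G)^{-1}e_{\{1\}}$ and $u=(\one+Yc)/n$. Then $\one^\top u=1$ and $\nabla f(u)=4\cdot\one$. As $n\to\infty$, $c$ tends to $\bar c=\frac14\sum_{l\ge0}(\Gamma/4)^le_{\{1\}}$. The coordinates indexed by singletons span an invariant subspace of $\Gamma$. On it, $\Gamma/4$ is $\beta=L/(16\sqrt m)\le1/16$ times the adjacency matrix of a path. Hence $\|\bar c\|_1\le2/7$ and $\bar c_{\{m\}}\ge\beta^{m-1}/4$. The first bound shows that $u\in\U$ for large $n$, so $u=u^*$. Finally, $\alpha_m^\top v_m=0$ gives
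\[
\|v_m-u^*\|_1\ge\alpha_m^\top u^*=(Gc)_{\{m\}}\longrightarrow\bar c_{\{m\}} .\qedhere
\]
\end{proof}

So the base $L/\sqrt k$ in Theorem~\ref{thm:gen} is optimal up to an absolute factor. For convex interactions, the hard instances are already of the form \eqref{free}, up to an additive constant.

\begin{theorem}[Lower bounds for convex interactions]\label{thm:low2}
Let $\Phi=h$ and $\U=\Sigma_n$. For every method, each of the following holds for some convex quadratic $g$ satisfying (H2).
\begin{itemize}
\item[(a)] If $n=m(m+1)^2$ and $c=2(m+1)/L$, then $\|v_m-u^*\|_1\ge(4Lm)^{-1}(1+\sqrt c+c)^{-m}$.
\item[(b)] If $n=2m4^m$ and $m\le\sqrt L/5$, then $f(v_m)-f^*>1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Split the indices into blocks $E_1,\dots,E_m$ of size $(m+1)^2$. By (V), choose $\alpha_j$ supported on $E_j$ and orthogonal to $\one,v_1,\dots,v_j$. Then $\|\alpha_j\|_2^2\ge m(m+1)=n/(m+1)$. With $y_j=\alpha_j^\top u$ and the constant $y_0=2/(Lm)$, set
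\[
g(u)=\frac L4\sum_{j=1}^m(y_{j-1}-y_j)^2 .
\]
The supports are disjoint, so the diagonal of the Hessian is at most $L$. At $v_l$ we have $y_j=0$ for $j\ge l$, so the answer involves only $\alpha_1,\dots,\alpha_l$.

Now evaluate the $y_j$ at $u^*$. Put $y_{m+1}=y_m$ and $t_j=\frac L2(y_{j-1}-2y_j+y_{j+1})$. Optimality means that $u_i^*=e^{t_j\alpha_{j,i}}/Z$ for $i\in E_j$, where $Z$ is the normalizing constant. Since $\alpha_j^\top\one=0$,
\[
y_j=\kappa_jt_j,\qquad\kappa_j=\frac1Z\sum_{i\in E_j}\alpha_{j,i}^2\int_0^1e^{\tau t_j\alpha_{j,i}}\,d\tau>0 .
\]
Thus $y_{j-1}-y_j=y_j-y_{j+1}+c_jy_j$ with $c_j=2/(L\kappa_j)>0$. By backward induction, all $y_j$ have the sign of $y_m$, and $|y_j|$ is nonincreasing in $j$. As $y_0>0$, they are positive, and $0<t_j\le Ly_0/2=1/m$. It follows that $\kappa_j\ge e^{-2/m}/(m+1)$, that is, $c_j\le c':=e^{2/m}c$.

The number $\lambda=1+\sqrt{c'}+c'$ satisfies $\lambda+1/\lambda\ge2+c'$. So $y_j\le\lambda y_{j+1}$ implies $y_{j-1}\le(2+c'-1/\lambda)y_j\le\lambda y_j$. Starting from $y_m=y_{m+1}$, we get
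\[
y_m\ge y_0\lambda^{-m}\ge e^{-2}y_0(1+\sqrt c+c)^{-m}.
\]
Since $\alpha_m^\top v_m=0$, we have $\|v_m-u^*\|_1\ge y_m$, which proves (a).

(b) Let $\alpha_0=\one$, and write $E_j=\{i:\alpha_{j,i}=1\}$. By (V), choose $\alpha_j$ supported on $E_{j-1}$ and orthogonal to $v_1,\dots,v_j$. After a change of sign if needed, $|E_j|\ge(|E_{j-1}|-j)/2$. By induction $|E_j|\ge4^{-j}n$. With $y_j=\alpha_j^\top u$, set
\[
g(u)=\frac L{10}\sum_{j=1}^m(y_{j-1}-y_j)^2 .
\]
For each $i$, the sequence $\alpha_{0,i},\alpha_{1,i},\dots$ consists of ones, then at most one other value $t\in[-1,1]$, then zeros. The diagonal of the Hessian is therefore at most $\frac L5((1-t)^2+t^2)\le L$. The answers are consistent for the same reason as in (a).

At $v_m$ we have $y_0=1$ and $y_m=0$, so $f(v_m)\ge L/(10m)-\log n$. At the uniform distribution on $E_m$ all $y_j$ equal $1$, so $f^*\le m\log4-\log n$. The difference is at least $(5/2-\log4)m>1$.
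\end{proof}

\begin{corollary}\label{cor}
Let $\ell\ge1$. If a deterministic method with $k$ evaluations guarantees $f-f^*\le e^{-\ell}$ on all problems of Theorem~\ref{thm:quad}, in all dimensions, then $\sqrt L+\N(\ell)\le Ck$. For fixed $L$, the best guarantee on the $\ell_1$ error after $k$ evaluations lies between $((\half-o(1))L/k)^k$ and $((1+o(1))L/k)^k$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:low2}(b) gives $L<25m^2$. Put $x=m/L$ and $\ell'=m\log(1+\sqrt x)$, so that $\ell'\ge\sqrt m/10$. By Theorem~\ref{thm:low2}(a), \eqref{growth} and $1+\sqrt c+c\le(1+\sqrt x)^4$,
\[
\ell\le\log2+2\log(100m^3)+8\ell'\le C\ell' .
\]
Both terms of $\N(\ell')$ are at most $m$. For the first, use $\log(1+\sqrt x)\le\sqrt x$. For the second, use $1+\sqrt x\le2+x\log(1+\sqrt x)$. Hence $\N(\ell)\le Cm$. The last claim follows from Theorems~\ref{thm:quad} and~\ref{thm:low2}(a).
\end{proof}

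\section{Applications}\label{sec:app}
In the minimizing movement schemes of \cite[Section~4]{WY}, each time step minimizes an energy plus a squared weighted $H^{-1}$ distance to the previous state. We place this convex quadratic term in $\Phi$. Our bounds then depend neither on the time step nor on how small the mobility is.

\subsection{Wasserstein gradient flow}
Let $u$ be the vector of masses in $n$ equal cells of a domain $\Omega$. Let $W_{ij}=w(x_i-x_j)$ for a bounded positive definite kernel $w$. With linear diffusion, the energy is $\nu h(u)+V^\top u+\half u^\top Wu$. After division by $\nu$, Theorem~\ref{thm:quad} applies with $L=\max\{1,w(0)/\nu\}$. The number of convolutions per time step is thus bounded independently of the mesh and of $V$.

With porous medium diffusion, $\nu h$ is replaced by $\int\rho^2=n\|u\|_2^2/|\Omega|$, and the minimizer may vanish on many cells. Substitute $u=2\tilde u-\one/n$ and multiply the objective by $|\Omega|/4$. Then $\tilde u\ge\one/(2n)$, and the diffusion term has Hessian $2nI\succeq\nabla^2h(\tilde u)$. So Theorem~\ref{thm:quad} applies with $L=\max\{1,|\Omega|w(0)\}$. We obtain no mesh independent bound for unbounded kernels or for flows without diffusion.

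\subsection{Nonlocal Cahn--Hilliard equation}
For a phase variable $c\in[-1,1]^n$, put $u^\pm=(\one\pm c)/(2n)$, so that $u=(u^+,u^-)\in\Sigma_{2n}$. Conservation of mass is a linear constraint. With the logarithmic potential at temperature $\theta$ and a symmetric kernel $J$, the energy is, up to a constant,
\[
\theta h(u)-\half(u^+-u^-)^\top J(u^+-u^-).
\]
Here the interaction need not be convex. Suppose $|J_{ij}|\le\bar J<\theta$. Since $d^\top\nabla^2h(u)\,d\ge\|d\|_1^2$, the objective divided by $\theta-\bar J$ satisfies (H1). Theorem~\ref{thm:gen} applies with $L=\max\{1,\bar J/(\theta-\bar J)\}$ and $M=0$, and every iterate respects the bounds on $c$ and the mass constraint.

\section{Conclusion}\label{sec:end}
When the mirror map is corrected from past gradients, the Dennis--Mor\'e condition of \cite{WY} no longer has to be assumed. An entrywise bound on the missing part of the Hessian, with Lipschitz continuity, gives superlinear convergence from any starting point and uniformly in the dimension. Up to an absolute factor in the base, the optimal rate is $(L/\sqrt k)^k$ in general and $(L/k)^k$ for positive semidefinite quadratic interactions. In the latter case the cost is determined up to a constant at every accuracy $\eps\le1/e$.

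These optimality statements concern deterministic methods and guarantees that hold in all dimensions. The examples in Theorems~\ref{thm:low1} and~\ref{thm:low2}(b) have dimension at least exponential in $k$, and for fixed $n$ and $k\gg n$ faster rates are possible \cite{KMT}. We have not treated randomized methods or inexact solution of the mirror steps.

\end{document}
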